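\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ev}{\mathrel{|\!\!\sim}}
\newcommand{\nev}{\mathrel{|\!\!\not\sim}}
\newcommand{\cl}{\mathcal L}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}

\title{Minimum Conditional Bases via Entrenchment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a consistent finite base of conditionals and negated conditionals, interpreted in ranked models, has the fewest possible assertions as soon as none can be dropped and no two can be replaced by one. The proof sorts the assertions by a partial entrenchment. It gives a min--max theorem, shows that minimizing the number of assertions in a propositional base is coNP-complete, and assigns a canonical minimum base to every finitely generated preferential relation. We also show that, over finite languages, the maxiconsistent inference of $m$ entrenchment rules needs $2^{2^{\Theta(m)}}$ conditionals in the worst case.
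\end{abstract}

\section{Introduction}

A preference is seldom handed to us as an ordering. What we usually get is a list of things that someone expects, or declines to expect, in various circumstances. Such a list records the preference together with the accidents of its wording. To separate the two, we have to know how many assertions are really needed, and which.

Classical logic is no guide here, since any finite list of sentences can be conjoined into one. Conditionals can be combined only sometimes. Write $\alpha\ev\beta$ for ``if $\alpha$ then normally $\beta$''. The conditionals $p\ev q$, $q\ev r$ and $r\ev p$ together say exactly what $p\lor q\lor r\ev p\land q\land r$ says, although none of them follows from the other two. But no single conditional can replace $p\ev q$ and $r\ev s$. Nor is it clear that combining assertions two at a time is enough. A hundred assertions might conceivably be replaced by ninety-nine quite different ones, while no proper part of the list could be shortened.

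What follows from such a list is well understood. Kraus, Lehmann and Magidor \cite{KLM} characterized preferential inference by system {\bf P}. Lehmann and Magidor \cite{LM} characterized rational inference by ranked models and showed that entailment between conditionals is coNP-complete. Booth and Paris \cite{BP} studied bases that also contain negated conditionals.

A further step was taken by Georgatos \cite{G}. Following Lindstr\"om and Rabinowicz \cite{LR}, he dropped connectivity from the orderings of G\"ardenfors and Makinson \cite{GM}. He showed that every preferential relation is the maxiconsistent inference of one of the resulting \emph{partial entrenchments}. A partial entrenchment is a monotonic consequence relation, and monotonic consequence relations have a good theory of minimum presentations. This suggests that conditionals might have one too. It cannot be obtained just by translation: as we shall see, the number of entrenchment rules and the number of conditionals needed for the same inference can be two exponentials apart.

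We shall use entrenchment instead to give each assertion a degree. This leads to the following results on finite propositional bases.
\begin{enumerate}
\item A consistent base, which may contain negated conditionals, is of minimum size if and only if no assertion can be dropped and no two can be replaced by one. The minimum size is also the largest number of countermodels no two of which violate a common consequence of the base.
\item Deciding whether a base is equivalent to one with at most $k$ assertions is coNP-complete. Minimization is thus no harder than entailment, although the competing bases may contain sentences of any length.
\item A base without negated conditionals has a canonical minimum equivalent, with one conditional for each of certain essential degrees. Two such bases are equivalent in system {\bf P} exactly when their canonical forms agree.
\end{enumerate}

Section~\ref{sec:ent} introduces the entrenchment of a base and discusses related work. Section~\ref{sec:min} proves the first two results and Section~\ref{sec:can} the third. In Section~\ref{sec:red} we determine the cost of replacing entrenchment rules by conditionals.

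\section{The Entrenchment of a Base}\label{sec:ent}

Let $\cl$ be a propositional language, with finitely or infinitely many atoms, and let $W$ be its set of valuations. We use a sentence and the set of valuations satisfying it interchangeably. One set \emph{meets} another if they intersect, and \emph{misses} it otherwise.

\begin{defn}
An \emph{assertion} is either \emph{positive}, of the form $\alpha\ev\beta$, or \emph{negative}, of the form $\alpha\nev\beta$. Positive assertions are also called conditionals. A \emph{base} is a finite set of assertions, and it is positive if all its members are.

A \emph{ranked model} is a finite chain $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_n$ of subsets of $W$, with $n\geq0$. It satisfies $\alpha\ev\beta$ if no $S_i$ meets $\alpha$, or if the first $S_i$ that does has $S_i\cap\alpha\subseteq\beta$. Otherwise it satisfies $\alpha\nev\beta$.

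A base $K$ is \emph{consistent} if it has a model. An assertion $c$ is a \emph{consequence} of $K$, written $K\models c$, if it holds in all models of $K$. Two bases are \emph{equivalent} if they have the same models. We write $\mu(K)$ for the least size of a base equivalent to $K$. We call $K$ \emph{minimum} if $|K|=\mu(K)$, and \emph{irredundant} if no member is a consequence of the others.
\end{defn}

Two results of Lehmann and Magidor \cite{LM} connect this with inference relations. The rational relations are exactly those defined by ranked models, which over finitely many atoms can be taken in the above form. Also, a conditional is derivable in system {\bf P} from a set of conditionals if and only if it holds in all their ranked models. A base mentions finitely many atoms, and adding atoms does not affect consequence, since models can be projected and pulled back. Hence two bases are equivalent when the same rational relations satisfy them, and two positive bases are equivalent when they generate the same preferential relation.

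Each assertion $c$ divides its antecedent $\alpha_c$ into a part $V_c$ that speaks for it and a part $F_c$ that speaks against it:
\[
\begin{array}{lll}
c=(\alpha\ev\beta): & V_c=\alpha\land\beta, & F_c=\alpha\land\neg\beta,\\
c=(\alpha\nev\beta): & V_c=\alpha\land\neg\beta, & F_c=\alpha\land\beta.
\end{array}
\]
Any two disjoint sentences arise in this way, with either sign. Assertions with the same sign and the same two sets are \emph{variants} of each other, and have the same models.

A \emph{step} is a pair $(S,T)$ with $S\subseteq T\subseteq W$. It \emph{respects} a positive $c$ if $T$ misses $F_c$ or $S$ meets $V_c$. It respects a negative $c$ if $T$ misses $F_c$ or $T$ meets $V_c$. It respects a base if it respects every member. The following facts are immediate from the definitions.
\begin{itemize}
\item[(R1)] A ranked model satisfies $c$ if and only if all its steps $(S_i,S_{i+1})$ respect $c$ and, in case $c$ is negative, its last set meets $V_c$.
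\item[(R2)] The steps respecting $c$ are closed under arbitrary componentwise unions.
\item[(R3)] If $(S,T)$ respects $c$ and $S\subseteq S'\subseteq T$, then $(S',T)$ respects $c$.
\item[(R4)] If $c$ and $d$ have the same sign, $V_c\subseteq V_d$ and $F_d\subseteq F_c$, then $\{c\}\models d$.
\end{itemize}

\begin{defn}
A \emph{path} of $K$ is a ranked model all of whose steps respect $K$. A \emph{sphere} is the last set of a path. The \emph{entrenchment of $K$} is given by
\[
\gamma\leq_K\delta\quad\text{iff}\quad\text{every sphere included in $\gamma$ is included in $\delta$.}
\]
\end{defn}

This relation is transitive and contains classical consequence, and $\gamma\leq_K\alpha$ and $\gamma\leq_K\beta$ imply $\gamma\leq_K\alpha\land\beta$. These three properties define a partial entrenchment \cite{G}. Note that every set in a path is a sphere, and that $(S,S)$ respects $K$ for every sphere $S$, by (R3).

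\begin{lem}\label{lem:basic}
Let $K$ be a consistent base.
\begin{enumerate}
\item\label{b:ext} Every path can be extended to a model of $K$. The union of two spheres is a sphere.
\item\label{b:step} If $S$ is a sphere and $(S,T)$ respects $K$, then $T$ is a sphere and $(S,T)$ respects every consequence of $K$.
\item\label{b:S} For every sentence $\alpha$ there is a largest sphere missing $\alpha$, namely
\[
S(\alpha)=\neg\alpha\land\bigwedge\{\neg F_d\mid d\in K,\ \neg\alpha\leq_K\neg\alpha_d\}.
\]
\item\label{b:N} For every sphere $S$ there is a largest set $N(S)$ such that $(S,N(S))$ respects $K$. If $(S',T')$ respects $K$ and $S'\subseteq S$, then $T'\subseteq N(S)$. Moreover,
\[
N(S)=\bigwedge\{\neg F_d\mid d\in K,\ F_d\text{ misses }N(S)\}.
\]
\item\label{b:deg} Let $K\models c$ and put $S_c=S(\alpha_c)$. A sphere misses $V_c$ if and only if it is included in $S_c$. Either $N(S_c)$ meets $V_c$, or $c$ is positive and $S_c$ includes every sphere.
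\item\label{b:test} $K\models(\alpha\lor\phi\ev\neg\phi)$ if and only if $\phi$ misses $N(S(\alpha))$.
\end{enumerate}
\end{lem}

\begin{proof}
For Part~\ref{b:ext}, take a path ending in $S$ and a second path $S'_0,\dots,S'_k$. By (R2), appending $S\cup S'_1,\dots,S\cup S'_k$ to the first gives a path. It ends in $S\cup S'_k$, and by (R1) it is a model of $K$ if the second path is.

For Part~\ref{b:step}, append $T$ to a path ending in $S$, extend the result to a model, and apply (R1).

For Part~\ref{b:S}, let $J=\{d\in K\mid\neg\alpha\leq_K\neg\alpha_d\}$ and let $T$ be the right-hand side. Every sphere missing $\alpha$ is included in $T$. For each $d\in K\setminus J$, choose a sphere that misses $\alpha$ and meets $\alpha_d$. It meets $V_d$, since any sphere meeting $F_d$ does. The union $S$ of the chosen spheres is a sphere, possibly empty. The step $(S,T)$ respects each $d\in J$ because $T$ misses $F_d$, and each other $d\in K$ because $S$ meets $V_d$. So $T$ is a sphere.

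For Part~\ref{b:N}, the existence of $N(S)$ follows from (R2). The second claim follows by taking the union of $(S',T')$ with $(S,S)$. The displayed conjunction $T$ includes $N(S)$, and meets only those $F_d$ that $N(S)$ meets. So $(S,T)$ respects $K$, and $T=N(S)$. This part does not use consistency.

For Part~\ref{b:deg}, let $S$ be a sphere. By Part~\ref{b:step}, $(S,S)$ respects $c$. So $S$ misses $V_c$ exactly when it misses $\alpha_c$, which is the first claim. If the sphere $N(S_c)$ misses $V_c$, then $N(S_c)=S_c$. Induction along a path, using Part~\ref{b:N}, then shows that every sphere is included in $S_c$. No model of $K$ has a last set meeting $V_c$, so $c$ is positive.

For Part~\ref{b:test}, put $S=S(\alpha)$. If the conditional is a consequence, then $(S,N(S))$ respects it. As $S$ misses $\alpha$, the set $N(S)$ misses $\phi$. Conversely, suppose $N(S)$ misses $\phi$, and let $T'$ be the first set meeting $\alpha\lor\phi$ in a model of $K$. Its predecessor is included in $S$, so $T'\subseteq N(S)$ and $T'$ misses $\phi$.
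\end{proof}

By Part~\ref{b:ext}, the spheres are the sets occurring in models of $K$, and $N(S)$ is the largest set that immediately follows $S$ in such a model. So the spheres, $\leq_K$, $S(\alpha)$ and $N(S)$ are the same for equivalent bases. Also, $\neg\alpha\leq_K\neg\beta$ if and only if $S(\alpha)\subseteq S(\beta)$. Thus $S_c$ measures how entrenched it is that the antecedent of $c$ is false.

\begin{defn}
Let $c$ be a consequence of a consistent base $K$. We call $S_c$ the \emph{degree} of $c$. The \emph{saturation} of $c$ is
\[
c^*=\begin{cases}
\alpha_c\lor\neg N(S_c)\ \ev\ N(S_c) & \text{if $c$ is positive,}\\
\neg S_c\ \nev\ \neg V_c & \text{if $c$ is negative.}
\end{cases}
\]
The base is \emph{saturated} if each member is a variant of its saturation.
\end{defn}

These are assertions, since Lemma~\ref{lem:basic} gives sentences for $S_c$ and $N(S_c)$.

\begin{lem}\label{lem:sat}
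The saturation $c^*$ is a consequence of $K$, entails $c$, and has the same degree as $c$. Further, $c^{**}$ is a variant of $c^*$. If $c$ is positive, then $F_c\subseteq F_{c^*}=\neg N(S_c)$. If $c$ is negative, then $V_{c^*}=V_c$.
\end{lem}

\begin{proof}
Let $c$ be positive and $N=N(S_c)$. Then $K\models c^*$ by Lemma~\ref{lem:basic}(\ref{b:test}). The step $(S_c,N)$ respects $c$, so $F_c\subseteq\neg N=F_{c^*}$. Hence $V_{c^*}=\alpha_c\land N\subseteq V_c$, and (R4) applies.

Let $c$ be negative. Then $V_{c^*}=V_c$ and $F_{c^*}=\neg S_c\land\neg V_c\supseteq F_c$, so (R4) applies again. Every sphere meeting $\neg S_c$ meets $V_c$, and so does the last set of every model. Hence $K\models c^*$.

In both cases $\alpha_c\subseteq\alpha_{c^*}\subseteq\neg S_c$. So the degree is unchanged, and the claim about $c^{**}$ follows from the definition.
\end{proof}

\begin{exmp}\label{ex:birds}
Read $b,f,g,p$ as bird, flies, has wings and penguin, and let
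\[
K=\{\,b\ev f,\quad f\ev g,\quad g\ev b,\quad p\ev b,\quad p\ev\neg f\,\}.
\]
Each member is falsified by a valuation that falsifies no other, so $K$ is irredundant. A sphere that meets one of $b,f,g$ meets all three, and a sphere that meets $p$ meets $b$. On the other hand, $b\land f\land g\land\neg p$ is a sphere. So the first three conditionals share a degree, and the last two share a strictly higher one. We shall see that $\mu(K)=2$.

Negative assertions behave differently. The base $\{\top\nev p,\ \top\nev\neg p\}$ is saturated and irredundant, and will therefore turn out to be minimum. Yet both members have degree $\emptyset$.
\end{exmp}

Normal forms for conditional bases have been studied by Beierle and his coauthors. They give transformation systems \cite{BEK} and normal forms that take system {\bf P} and renaming of atoms into account \cite{BH}, and they enumerate the resulting bases over two atoms \cite{BHK}. We know of no structural description of minimum bases in that literature, nor of a determination of the complexity of finding their size.

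The closest results come from the theory of finite closure systems. Maier \cite{M} and Guigues and Duquenne \cite{GD} described the minimum sets of implications generating a closure operator; see Wild's survey \cite[Theorem~1]{W}. The idea of saturating and then deleting comes from that theory, and Boros, \v Cepek and Makino \cite{BCM} proved a min--max theorem for it. Apart from the condition on the last set, a negative assertion is such an implication between sets of valuations, and our treatment of two negative assertions adapts the known argument. Allamigeon and Katz \cite{AK} have an analogous result for tropical polyhedra.

On the positive side, Korte and Lov\'asz \cite{KL} showed that an antimatroid has a unique minimal presentation by its critical circuits, and Yoshikawa, Hirai and Makino \cite{YHM} compute it in quadratic time. In our terms, this covers conditionals with exactly one falsifying valuation, over an explicitly listed finite $W$. For finite $W$, Theorem~\ref{thm:can}(\ref{c:all}) amounts to grouping their circuits by degree. Here we treat both signs together, allow arbitrary sentences, and measure complexity in the length of the base, which may be exponentially smaller than $W$.

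\section{Minimum Bases}\label{sec:min}

Fix a consistent base $K$. For each member that is not a consequence of the others, we shall build a ranked model that violates it and as little else as possible. In the main cases, we take a model of $K$ and split one rank to violate a negative assertion, or merge two adjacent ranks to violate a positive one.

\begin{defn}
A \emph{breach} of $c\in K$ is a set $T\supseteq S_c$ such that $(S_c,T)$ respects $K\setminus\{c\}$ but not $c$. If $c$ has a breach, we write $T_c$ for the union of all its breaches.
\end{defn}

The set $T_c$ is itself a breach. Indeed, $(S_c,T_c)$ respects $K\setminus\{c\}$ by (R2), $T_c$ meets $F_c$, $S_c$ misses $V_c$, and $T_c$ misses $V_c$ if $c$ is negative.

\begin{lem}\label{lem:breach}
Let $c\in K$ fail in a model $M$ of $K\setminus\{c\}$. Then one of the following holds.
\begin{enumerate}
\item $c$ has a breach, and $M$ has a step $(S',T')$ such that $S'\subseteq S_c$, $T'\subseteq T_c$ and $T'$ meets $F_c$.
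\item $c$ is negative, and the last set of $M$ is included in $S_c$.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose some step of $M$ does not respect $c$, and let $(S',T')$ be the first. Then $T'$ meets $F_c$, and $S'$ is a sphere missing $V_c$. So $S'\subseteq S_c$. The step $(S_c,S_c\cup T')$ respects $K\setminus\{c\}$ by (R2). It does not respect $c$, since $S_c$ misses $V_c$. Thus $S_c\cup T'$ is a breach.

Otherwise $M$ is a path. By (R1), $c$ is negative and the last set of $M$ misses $V_c$. Being a sphere, it is included in $S_c$.
\end{proof}

\begin{lem}\label{lem:witness}
Let $c\in K$ and $K\setminus\{c\}\not\models c$. There is a model $M_c$ of $K\setminus\{c\}$ in which $c$ fails, such that for every consequence $e$ of $K$ failing in $M_c$:
\begin{enumerate}
\item $e$ has the same sign and degree as $c$;
\item if $c$ has a breach, then $(S_c,T_c)$ does not respect $e$.
\end{enumerate}
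\end{lem}

\begin{proof}
Put $S=S_c$ and $N=N(S)$, and fix a path $P$ ending in $S$. We use Lemma~\ref{lem:basic} throughout.

Suppose first that $c$ has no breach. By Lemma~\ref{lem:breach}, $c$ is negative and $S$ meets $V_d$ for every other negative $d\in K$. So $M_c=P$ is a model of $K\setminus\{c\}$ in which $c$ fails. Its steps respect all consequences of $K$. A consequence $e$ failing in it is therefore negative, and $S$ misses $V_e$. Thus $S\subseteq S_e$. If $S_e\neq S$, then $S_e$ meets $V_c$ too. A path ending in $S_e$ is then a model of $K$ in which $e$ fails, which is impossible.

Now suppose that $c$ has a breach, and put $T=T_c$. We construct $M_c$ with three properties:
\begin{itemize}
\item[(a)] $(S,T)$ is one of its steps, and its other steps respect all consequences of $K$;
\item[(b)] its last set meets $V_e$ for every negative consequence $e$;
\item[(c)] $(S,T)$ respects every consequence whose sign differs from that of $c$.
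\end{itemize}
By Lemma~\ref{lem:basic}(\ref{b:deg}) there are three cases.

\emph{Case 1: $c$ is negative.} Then $N$ meets $V_c$. The step $(S,T\cup N)$ respects $c$ for this reason, and respects $K\setminus\{c\}$ by (R2). Hence $T\subseteq N$. Extend the path $P,N$ to a model of $K$, and insert $T$ between $S$ and $N$. Since $(S,N)$ respects all consequences, so does $(T,N)$, by (R3). Since $T\subseteq N$, the step $(S,T)$ respects the positive ones.

\emph{Case 2: $c$ is positive and $N$ meets $V_c$.} By (R2), $T\cup N$ is a breach, so $N\subseteq T$. The step $(N,T)$ respects $c$, and it respects $K\setminus\{c\}$ by (R3). Extend the path $P,N,T$ to a model of $K$, and delete $N$. The step $(S,T)$ respects all negative consequences because $(N,T)$ does.

\emph{Case 3: $c$ is positive and $S$ includes every sphere.} Then $S$ meets $V_e$ for every negative consequence $e$, and we take the chain $P,T$.

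By (a), (b) and (R1), a consequence $e$ fails in $M_c$ exactly when $(S,T)$ does not respect it. In particular, $c$ is the only member of $K$ that fails. Let $e$ be any consequence that fails. By (c), it has the sign of $c$. As $S$ misses $V_e$, we have $S\subseteq S_e$.

Suppose $S_e\neq S$. Then $S_e$ meets $V_c$, so the step $(S_e,S_e\cup T)$ respects $c$. It respects the rest of $K$ by (R2), and hence it respects $e$. But it arises from $(S,T)$, which does not respect $e$, by adding valuations outside $V_e$. This is a contradiction.
\end{proof}

Members that differ in sign or degree are now separated. The next proposition deals with the remaining pairs.

\begin{prop}\label{prop:sep}
Let $c,d$ be distinct members of $K$ such that
\[
(K\setminus\{c\})\cup\{d^*\}\not\models c
\qquad\text{and}\qquad
(K\setminus\{d\})\cup\{c^*\}\not\models d.
\]
Then no consequence of $K$ fails in both $M_c$ and $M_d$.
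\end{prop}

\begin{proof}
Suppose that $e$ does. By Lemma~\ref{lem:witness}, the assertions $c,d,e$ have the same sign and the same degree $S$. Take a model $M$ of $(K\setminus\{c\})\cup\{d^*\}$ in which $c$ fails, and apply Lemma~\ref{lem:breach}. Its second alternative is impossible: $d$ would be negative, so the last set of $M$ would meet $V_d$, which misses $S$. Hence $c$ has a breach, and $M$ has a step $(S',T')$ with $S'\subseteq S$, $T'\subseteq T_c$ and $T'$ meeting $F_c$. This step respects $d^*$.

If the common sign is positive, then $F_c\subseteq\neg N(S)=F_{d^*}$ by Lemma~\ref{lem:sat}. So $S'$ meets $V_{d^*}$, although $d^*$ has degree $S$. The common sign is therefore negative. Now
\[
F_c\subseteq\neg S=V_{d^*}\cup F_{d^*},
\]
so $T'$ meets $V_{d^*}=V_d$. Thus $T_c$ meets $V_d$. By symmetry, $d$ has a breach and $T_d$ meets $V_c$.

It follows that $(S,T_c\cup T_d)$ respects $c$ and $d$. It respects the rest of $K$ by (R2), and hence it respects $e$. But by Lemma~\ref{lem:witness}, both $T_c$ and $T_d$ meet $F_e$ and miss $V_e$. So does their union, a contradiction.
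\end{proof}

We can now prove the main theorem.

\begin{thm}\label{thm:main}
For a consistent base $K$, the following are equivalent.
\begin{enumerate}
\item\label{m:min} $K$ is minimum.
\item\label{m:loc} No base equivalent to $K$ results from dropping a member of $K$, or from replacing two members by a single assertion.
\item\label{m:wit} There are ranked models $M_c$, for $c\in K$, such that $c$ fails in $M_c$ and no consequence of $K$ fails in both $M_c$ and $M_d$ when $c\neq d$.
\end{enumerate}
These conditions hold whenever $K$ is saturated and irredundant. If they hold, then for every equivalent base $K'$ there is an injection $K\to K'$ preserving sign and degree.
\end{thm}

\begin{proof}
Clearly (\ref{m:min}) implies (\ref{m:loc}).

Assume (\ref{m:loc}). Then $K$ is irredundant, so Lemma~\ref{lem:witness} supplies the models $M_c$. If $(K\setminus\{c\})\cup\{d^*\}\models c$ for distinct $c,d\in K$, then by Lemma~\ref{lem:sat} we could replace $c$ and $d$ by $d^*$. So Proposition~\ref{prop:sep} applies to every pair, and (\ref{m:wit}) follows. The proposition also applies to every pair if $K$ is saturated and irredundant, since $d^*$ is then a variant of $d$.

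Assume (\ref{m:wit}), and let $K'$ be equivalent to $K$. For each $c\in K$, some $c'\in K'$ fails in $M_c$. The members of $K'$ are consequences of $K$, so the map $c\mapsto c'$ is injective. This gives (\ref{m:min}). If we use the models of Lemma~\ref{lem:witness}, the map preserves sign and degree.
\end{proof}

In particular, a minimum base has both the fewest positive and the fewest negative assertions. One kind cannot be traded for the other.

\begin{cor}\label{cor:minmax}
For a consistent base $K$, the number $\mu(K)$ is the largest size of a set of ranked models, none of them a model of $K$, such that no consequence of $K$ fails in two of them.
\end{cor}

\begin{proof}
An equivalent base needs a different member for each model in such a set. Theorem~\ref{thm:main}, applied to a minimum equivalent base, gives a set of size $\mu(K)$.
\end{proof}

None of the proofs so far requires $W$ to contain all valuations. They remain valid if $W$ is replaced by a subset $U$, each sentence standing for its models in $U$. We write $\mu_U(K)$ for the resulting minimum size.

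\begin{thm}\label{thm:conp}
A minimum base equivalent to a given propositional base with $m$ members can be computed in polynomial time with $O(m^2)$ queries to an NP oracle. Deciding whether $\mu(K)\leq k$, given $K$ and $k$, is coNP-complete. It is coNP-hard for each fixed $k\geq0$, even for positive bases.
\end{thm}

\begin{proof}
We begin with two observations on the consistency of a base $L$; compare \cite{BP}.

First, given a model of $L$, keep for each $d\in L$ one valuation of $V_d$ from the first set meeting $V_d$, if there is one, and discard all other valuations. By (R1), what remains is a model with at most $|L|$ valuations. So consistency is in NP.

Second, consistency over an explicitly listed set $U$ can be decided in polynomial time. To compute $N(S)$, start from $T=U$ and, while $(S,T)$ fails to respect some $d\in L$, remove $F_d$ from $T$. No element of $N(S)$ is ever removed. Now iterate $N$ from $\emptyset$ until the result is stable. By Lemma~\ref{lem:basic}(\ref{b:N}), the last set of this path includes every sphere. So $L$ is consistent exactly when this path is a model.

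\emph{The algorithm.} If $K$ is inconsistent, return $\{\top\nev\top\}$, which is minimum because the empty base is consistent. Otherwise, compute $S_c$ and $N(S_c)$ for each $c\in K$ from the formulas of Lemma~\ref{lem:basic}. For this we use the equivalences
\[
\begin{array}{lcl}
\neg\alpha_c\leq_K\neg\alpha_d &\text{iff}&
K\cup\{\alpha_c\lor\alpha_d\ev\neg\alpha_c,\ \alpha_d\nev\bot\}\text{ is inconsistent},\\
F_d\text{ misses }N(S_c) &\text{iff}&
K\cup\{\alpha_c\lor F_d\nev\neg F_d\}\text{ is inconsistent}.
\end{array}
\]
The first holds because the two added assertions say that some set of the model meets $\alpha_d$ and misses $\alpha_c$. The second is Lemma~\ref{lem:basic}(\ref{b:test}).

Replace every $c$ by $c^*$, whose length is linear in that of $K$. Then go through the list once, deleting each assertion that is a consequence of the others still present. This is tested by adding the assertion of opposite sign to those others. By Lemma~\ref{lem:sat}, the result is equivalent to $K$ and saturated. It is irredundant, so it is minimum by Theorem~\ref{thm:main}.

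\emph{Membership in coNP.} Equivalent bases remain equivalent over any $U\subseteq W$, so $\mu_U(K)\leq\mu(K)$. Run the algorithm over $W$. For each test answered ``consistent'', take a model with at most $m+2$ valuations, and let $U$ collect these $O(m^3)$ valuations. Every test of this run has the same answer over $U$. So the algorithm returns the same list over $U$, and $\mu_U(K)=\mu(K)$. Hence
\[
\mu(K)>k\quad\text{iff}\quad\mu_U(K)>k\text{ for some $U$ of size }O(m^3).
\]
Only the atoms of $K$ matter in specifying $U$, and by the second observation the algorithm computes $\mu_U(K)$ in polynomial time. So $\mu(K)>k$ is an NP property.

\emph{Hardness.} Given a sentence $\phi$, take fresh atoms $p_i,q_i$ and let $K$ consist of the conditionals $c_i=(\phi\land p_i\ev q_i)$ for $0\leq i\leq k$. If $\phi$ is unsatisfiable, then $\mu(K)=0$. Otherwise, take a valuation satisfying $\phi$ and $p_i$ but no other $p_j$. With $q_i$ false, it gives a one-valuation model in which only $c_i$ fails. With $q_i$ true, it gives a sphere meeting only the antecedent of $c_i$. So $K$ is irredundant and its members have distinct degrees. By Lemma~\ref{lem:witness} and Theorem~\ref{thm:main}, $\mu(K)=k+1$.
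\end{proof}

\section{Canonical Bases for Preferential Inference}\label{sec:can}

For positive bases we can describe all equivalent bases and single out one of them. A positive base is satisfied by the chain consisting of $\emptyset$ alone. So it is consistent, and all its consequences are positive.

\begin{lem}\label{lem:pos}
Let $K$ be positive and let $S$ be a sphere.
\begin{enumerate}
\item\label{p:N} $N(S)=\bigwedge\{\neg F_d\mid d\in K,\ S\subseteq S_d\}$, and every set between $S$ and $N(S)$ is a sphere.
\item\label{p:S} $S(\alpha)=N(S(\alpha))\setminus\alpha$.
\item\label{p:P} $\gamma\leq_K\delta$ if and only if $K\models(\neg\gamma\lor\neg\delta\ev\neg\gamma)$.
\end{enumerate}
\end{lem}

\begin{proof}
A step $(S,T)$ respects $K$ exactly when $T$ misses $F_d$ for every $d\in K$ such that $S$ misses $V_d$, that is, such that $S\subseteq S_d$. This gives Part~\ref{p:N}. In particular $N(S(\alpha))\setminus\alpha$ is a sphere including $S(\alpha)$, which gives Part~\ref{p:S}.

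The conditional in Part~\ref{p:P} has $V=\neg\gamma$ and $F=\gamma\land\neg\delta$. If it is a consequence, every sphere included in $\gamma$ misses $F$, and is thus included in $\delta$. If it is not, some model of $K$ has a step $(S',T')$ with $S'\subseteq\gamma$ and with a valuation $w\in T'\cap F$. Then $S'\cup\{w\}$ is a sphere included in $\gamma$ but not in $\delta$.
\end{proof}

Part~\ref{p:P} says that $\leq_K$ is the weakly disjunctive entrenchment that Georgatos \cite{G} associates with the preferential relation generated by $K$.

\begin{defn}
Let $K$ be positive. For a sphere $S$, put
\[
X(S)=\{w\in W\setminus N(S)\mid w\in N(S')\text{ for every sphere }S'\supsetneq S\}.
\]
We call $S$ \emph{essential} if $X(S)\neq\emptyset$. The \emph{canonical base} of $K$ is
\[
K^\circ=\{\,\neg S\ev N(S)\mid S\text{ is essential}\,\}.
\]
\end{defn}

This definition depends only on the models of $K$. By Lemma~\ref{lem:pos}(\ref{p:N}), it can be read off any presentation:
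\begin{equation}\label{eq:X}
X(S)=\bigcup\{F_d\mid d\in K,\ S_d=S\}\ \setminus\ \bigcup\{F_d\mid d\in K,\ S_d\supsetneq S\}.
\end{equation}
So every essential sphere is the degree of a member of $K$, and $K^\circ$ is a finite set of conditionals.

By Lemma~\ref{lem:pos}(\ref{p:S}), $\neg S\ev N(S)$ is the saturation of every consequence of degree $S$. If $S$ is the degree of a member of $K$, this conditional can be written as
\[
\bigvee_{S_d\supseteq S}\alpha_d\ \ev\ \bigwedge_{S_d\supseteq S}\neg F_d,
\]
with $d$ ranging over $K$. This is the quasi-conjunction, in the sense of Adams \cite{A}, of the members of degree at least $S$.

\begin{thm}\label{thm:can}
Let $K$ be a positive base.
\begin{enumerate}
\item\label{c:all} A finite set $L$ of consequences of $K$ is equivalent to $K$ if and only if
\[
X(S)\subseteq\bigcup\{F_e\mid e\in L,\ S_e=S\}\quad\text{for every essential }S.
\]
\item\label{c:min} $K^\circ$ is a minimum base equivalent to $K$, so $\mu(K)$ is the number of essential spheres. Up to variants, $K^\circ$ is the only saturated irredundant base equivalent to $K$.
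\item\label{c:eq} Two positive bases generate the same preferential relation if and only if their canonical bases coincide up to variants.
\end{enumerate}
\end{thm}

\begin{proof}
If $L$ is equivalent to $K$, the inclusions follow from equation~(\ref{eq:X}) applied to $L$. Conversely, assume the inclusions, and suppose some model of $L$ is not a model of $K$. Let $(S',T')$ be its first step not respecting $K$. Then $S'$ is a sphere, and there are $w\in T'$ and $d\in K$ with $w\in F_d$ and $S'\subseteq S_d$. Keeping $w$ fixed, choose such a $d$ with $S_d$ maximal. By (\ref{eq:X}), $w\in X(S_d)$. So $w\in F_e$ for some $e\in L$ with $S_e=S_d$. As $S'$ misses $V_e$, the step does not respect $e$, a contradiction. This proves Part~\ref{c:all}.

The conditional $\neg S\ev N(S)$ in $K^\circ$ is a consequence of degree $S$, and its set $F$ is $\neg N(S)\supseteq X(S)$. So $K^\circ$ is equivalent to $K$, by Part~\ref{c:all}. The same part shows that every equivalent base has a member of each essential degree, so $K^\circ$ is minimum. If that base is saturated, it contains $K^\circ$ up to variants. If it is also irredundant, it contains nothing else. This proves Part~\ref{c:min}.

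Part~\ref{c:eq} follows, since $K^\circ$ is equivalent to $K$ and depends only on its models.
\end{proof}

Both degrees in Example~\ref{ex:birds} are essential. Up to variants, the canonical base is
\[
b\lor f\lor g\lor p\ \ev\ b\land f\land g\land\neg p,
\qquad\qquad
p\ \ev\ b\land\neg f.
\]

We can also find how many conditionals are needed in the worst case. We use Alekseev's theorem \cite{Al}: the number of intersection-closed, or equivalently union-closed, families of subsets of an $r$-element set is $2^{(1+o(1))\binom{r}{\lfloor r/2\rfloor}}$.

\begin{cor}
In a finite language with $r$ valuations, the largest value of $\mu(K)$ for positive $K$ is $(1+o(1))\binom{r}{\lfloor r/2\rfloor}$ as $r\to\infty$.
\end{cor}

\begin{proof}
Distinct subsets of a minimum base are inequivalent. By Lemma~\ref{lem:pos}(\ref{p:P}), a positive base $K$ entails $\alpha\ev\beta$ exactly when $\neg(\alpha\land\beta)\leq_K\neg\alpha$. So inequivalent positive bases have different families of spheres. These families are union-closed, and Alekseev's theorem gives the upper bound.

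For the lower bound, let $W=\{w_1,\dots,w_r\}$ and $k=\lfloor r/2\rfloor$, and fix $s$. For each $t\leq s$ and each $V\subseteq\{w_{t+1},\dots,w_r\}$ of size $k+t$, put into $K$ a conditional $c$ with $V_c=V$ and $F_c=\{w_t\}$. Call $t$ its index.

For such a $c$, the set $Y=\{w_{t+1},\dots,w_r\}\setminus V_c$ is a sphere. Indeed, we can add its elements one at a time in decreasing order of subscript, because no $V_d$ of larger index fits inside $V_c$. So $Y\subseteq S_c$. If $d$ has index at least $t$ and $S_d\supseteq S_c$, then $V_d$ misses $Y$. Thus $V_d\subseteq V_c$, which forces $d=c$.

Hence the members of $K$ have distinct degrees, and $w_t\in X(S_c)$ by (\ref{eq:X}). Therefore
\[
\mu(K)=\sum_{t=1}^{s}\binom{r-t}{k+t}=(1-2^{-s}+o(1))\binom rk,
\]
and $s$ was arbitrary.
\end{proof}

\section{Reducing Entrenchment Rules to Conditionals}\label{sec:red}

In this section all languages have finitely many atoms. A preferential relation can then be presented by a positive base. By the results of \cite{G}, it can also be presented by a finite set $R$ of \emph{entrenchment rules} $\gamma\leq\delta$. We compare the sizes of the two presentations.

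Let $\leq_R$ be the least partial entrenchment containing $R$. A \emph{filter} is a consistent theory that is upward closed under $\leq_R$. Maxiconsistent inference puts $\alpha\ev_R\beta$ when $\beta$ follows classically from $\alpha$ together with each filter that is maximal among those not containing $\neg\alpha$. This relation satisfies system {\bf P} \cite{G}.

It is convenient to restate the definition with valuations. We write ``$\beta$ \emph{needs} $\alpha$'' for the rule $\neg\alpha\leq\neg\beta$. Call $Z\subseteq W$ \emph{closed} if, for each such rule of $R$, it meets $\alpha$ whenever it meets $\beta$. The models of a filter form a nonempty closed set. Conversely, if $Z$ is nonempty and closed, the relation ``$Z\subseteq\gamma$ implies $Z\subseteq\delta$'' is a partial entrenchment containing $R$, so the theory of $Z$ is a filter.

Call $w\in\alpha$ \emph{normal for} $\alpha$ if it belongs to a set that is minimal among the closed sets meeting $\alpha$. Then $\alpha\ev_R\beta$ holds exactly when every valuation normal for $\alpha$ satisfies $\beta$.

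We first bound what auxiliary atoms can save.

\begin{lem}\label{lem:forget}
Let $K$ be a positive base with $m$ members in a language extending $\cl$. Its consequences in $\cl$ are generated by at most $2^m$ conditionals of $\cl$.
\end{lem}

\begin{proof}
For $J\subseteq K$, put $N_J=\bigwedge_{d\in J}\neg F_d$ and $V_J=N_J\land\bigvee_{d\in J}V_d$. Write $\pi\phi$ for the strongest sentence of $\cl$ implied by $\phi$. Let $q_J$ be a conditional with $V=\pi V_J$ and $F=\neg\pi N_J$. In a model of $K$, the first set not included in $N_J$ meets some $F_d$ with $d\in J$, so its predecessor meets $V_J$. Hence $K\models q_J$.

Let $e$ be a consequence of $K$ in $\cl$, and take $J=\{d\in K\mid S_e\subseteq S_d\}$. By Lemma~\ref{lem:pos}, $N_J=N(S_e)$ and $S_e=N_J\setminus\alpha_e$. As $V_J$ misses $S_e$, we have $V_J\subseteq\alpha_e$. By Lemma~\ref{lem:sat}, $F_e$ misses $N_J$, so $V_J\subseteq V_e$. Since $e$ is in $\cl$, it follows that $\pi V_J\subseteq V_e$ and $F_e\subseteq\neg\pi N_J$. So $q_J$ entails $e$, by (R4).
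\end{proof}

The lower bound below uses minimality to test whether two strings of bits agree. This kind of device is familiar from disjunctive logic programming \cite{EG}.

\begin{thm}\label{thm:gap}
Over finite languages, the following hold.
\begin{enumerate}
\item If $R$ has $m$ rules, then $\ev_R$ is generated in system {\bf P} by at most $2^{4^m}$ conditionals.
\item For each $n\geq1$ there is a set $R$ of $3n+2$ rules, over $O(n)$ atoms, such that every positive base generating $\ev_R$ has at least $2^{2^n}$ members. A positive base with auxiliary atoms, whose consequences in the original language are exactly $\ev_R$, has at least $2^n$ members.
\end{enumerate}
\end{thm}

\begin{proof}
For Part 1, the $2m$ sentences in the rules divide $W$ into at most $4^m$ nonempty cells. Whether a set is closed depends only on the cells it meets. For each union of cells $A$, put $A\ev B$ into $K$, where $B$ is the least union of cells with $A\ev_R B$. Then $|K|\leq2^{4^m}$, and all consequences of $K$ belong to $\ev_R$.

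Suppose $\alpha\ev_R\beta$, and let $w\in\alpha\setminus\beta$. Let $C$ be the cell of $w$, and let $A$ be the union of $C$ and the cells included in $\alpha$. We claim that $A\ev_R\neg C$.

Otherwise some minimal closed set $Z$ meeting $A$ also meets $C$. Form $Z'$ by choosing one valuation from each cell met by $Z$, taking $w$ from $C$ and a valuation outside $\alpha$ from each cell outside $A$. Then $Z'$ is closed. Any closed $Z''\subseteq Z'$ that meets $\alpha$ also meets $A$. The part of $Z$ lying in the cells met by $Z''$ is then closed and meets $A$, so it is all of $Z$. Hence $Z''=Z'$. This makes $w$ normal for $\alpha$, a contradiction.

So $K\models(A\ev\neg C)$, and (R4) gives $K\models(\alpha\ev\neg C)$. Conjoining these conclusions over all $w\in\alpha\setminus\beta$, we obtain $K\models(\alpha\ev\beta)$.

For Part 2, choose pairwise disjoint consistent conjunctions of literals
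\[
a,\quad b,\quad f,\quad g_i^0,\quad g_i^1\qquad(1\leq i\leq n)
\]
over $\lceil\log_2(2n+3)\rceil$ atoms. Take further atoms $p_1,\dots,p_n$, and write $p_i^1=p_i$ and $p_i^0=\neg p_i$. For $x\in\{0,1\}^n$, put $a_x=a\land\bigwedge_i p_i^{x_i}$, and define $b_x$ likewise. The rules are
\[
\begin{array}{ll}
f\text{ needs }a,\qquad f\text{ needs }b, & \\
f\text{ needs }g_i^0\lor g_i^1 & (1\leq i\leq n),\\
g_i^{j}\text{ needs }f\lor((a\lor b)\land p_i^{1-j}) & (1\leq i\leq n,\ j=0,1).
\end{array}
\]
Every subset of $a\cup b$ is closed. We need two further facts.

(i) \emph{If $\alpha$ includes every $g_i^j$, and includes $a_x$ or $b_x$ for every $x$, then $\alpha\ev_R\neg f$.} Suppose a minimal closed set $Z$ meeting $\alpha$ also meets $f$. For some $x,y,s\in\{0,1\}^n$, it contains valuations $u\in a_x$, $v\in b_y$ and $z_i\in g_i^{s_i}$ for all $i$. If $x_i\neq s_i$, then $\{u,z_i\}$ is a smaller closed set meeting $\alpha$. So $x=s$, and similarly $y=s$. But then $\{u\}$ or $\{v\}$ is a smaller closed set meeting $\alpha$, a contradiction.

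(ii) \emph{If $\alpha$ misses $a_x\cup b_x$ for some $x$, then every $w\in\alpha\cap f$ is normal for $\alpha$.} Choose $u\in a_x$, $v\in b_x$ and $z_i\in g_i^{x_i}$. The set $Z=\{w,u,v,z_1,\dots,z_n\}$ is closed. A closed subset meeting $\alpha$ contains $w$ or some $z_i$. In the latter case it contains $w$ too, because $u$ and $v$ satisfy $p_i^{x_i}$. The rules for $f$ then force it to be all of $Z$.

For $Y\subseteq\{0,1\}^n$, put
\[
D_Y=\bigcup_{x\in Y}a_x\ \cup\ \bigcup_{x\notin Y}b_x,
\]
and let $M_Y$ be the ranked model $\emptyset\subseteq D_Y\subseteq D_Y\cup f$. By (i), $\neg D_Y\ev_R\neg f$, and this conditional fails in $M_Y$. So every base generating $\ev_R$ has a member that fails in $M_Y$.

Suppose a conditional $e$ of $\ev_R$ fails in both $M_Y$ and $M_{Y'}$, with $Y\neq Y'$. A valuation in $a\cup b$ is normal for every sentence it satisfies, so $F_e$ misses $a\cup b$. By (R1), therefore, $F_e$ meets $f$ and $V_e$ misses $D_Y\cup D_{Y'}$. For $x$ in the symmetric difference of $Y$ and $Y'$, the antecedent $\alpha_e$ misses $a_x\cup b_x$. By (ii), some valuation in $F_e$ is normal for $\alpha_e$, which is impossible.

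The $2^{2^n}$ models $M_Y$ thus require distinct members. The bound with auxiliary atoms follows from Lemma~\ref{lem:forget}.
\end{proof}

In the opposite direction, auxiliary atoms make the reduction cheap. We use them to number the ranks, as one numbers the stages of a derivation in logic programming.

\begin{prop}
Let $K$ be a positive base with $m$ members in a finite language $\cl$. There is a set $R$ of at most $m(m+1)$ entrenchment rules in a larger finite language such that, for all $\alpha,\beta\in\cl$,
\[
K\models(\alpha\ev\beta)\qquad\text{iff}\qquad\alpha\ev_R\beta.
\]
\end{prop}

\begin{proof}
Over fresh atoms, choose consistent sentences $\ell_0,\dots,\ell_m$ that partition the valuations. A valuation in $\ell_t$ has \emph{level} $t$. For $c\in K$ and $0\leq t\leq m$, take the rule
\[
F_c\land\ell_t\quad\text{needs}\quad V_c\land\bigvee_{s<t}\ell_s.
\]

Suppose $K\models(\alpha\ev\beta)$, and let $Z$ be a minimal closed set meeting $\alpha$. Let $Z_t$ consist of its members of level less than $t$. Each $Z_t$ is closed, and $Z_0\subseteq\dots\subseteq Z_{m+1}$ is a model of $K$. By minimality, the first $Z_t$ meeting $\alpha$ equals $Z$. Hence $Z\cap\alpha\subseteq\beta$.

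Conversely, suppose $\alpha\ev\beta$ fails in a model of $K$ over $\cl$. This model has a step $(S,T)$ such that $S$ misses $\alpha$ and $T$ contains some $w\in\alpha\setminus\beta$. For each $c\in K$ such that $S$ meets $V_c$, choose a valuation of $V_c$ from the first set meeting $V_c$. List the chosen valuations, without repetition, in the order in which they enter the model, and put $w$ last. Extend them to the new atoms so that they have levels $0,1,2,\dots$; at most $m+1$ levels are used.

By (R1), a listed valuation in $F_c$ comes after the one chosen for $c$. So we obtain a closed set whose only member in $\alpha$ is the extension of $w$. Any minimal closed subset meeting $\alpha$ contains this valuation. It is therefore normal for $\alpha$, and $\alpha\ev_R\beta$ fails.
\end{proof}

\end{document}
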